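# Frequent Queries over a Fixed Signature: Generation up to Renaming with Polynomial Delay and Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The FARMER algorithm generates every frequent query once without comparing queries, but only if atoms may not be repeated. Without that restriction, recognizing a renamed copy of a query is as hard as graph isomorphism. Known general methods then have either a superpolynomial time bound per query or a table of all previous queries. We show that neither is needed. For every fixed finite function-free signature and every database, the frequent conjunctive queries can be listed in order of size, once each up to renaming of variables, with polynomial delay and polynomial space. A frequency test counts as one step. We allow either all queries or all connected queries, but no input/output modes. In the same model we show that no such algorithm exists for θ-subsumption equivalence. If the output is stored, however, all θ-subsumption classes can be found in polynomial time per listed query.

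## 1 Introduction

The discovery of association rules starts with a list of frequent item sets [Agrawal *et al.*, 1996]. Duplicates are easily kept out of this list: one orders the items and extends a set only by later items. A depth-first search then needs polynomially many frequency tests per item set and remembers only its current branch.

Dehaspe and De Raedt [1997] replaced item sets by conjunctive queries. Their algorithm WARMR detects duplicates by θ-subsumption tests against stored queries. Nijssen and Kok [2001] removed these tests in FARMER. They proved that an order on atoms suffices for a restricted bias, in which no atom is repeated with new output variables. They left open whether a better order could cope with repetition.

Once repetition is allowed, every directed graph is a query, and even renamed copies become hard to recognize. Later work gives up something in each case. Cheap ordering constraints leave duplicates [Cropper *et al.*, 2025], and efficiently generated complete constraints would place graph isomorphism in coNP [Anders *et al.*, 2024]. Canonical augmentation [McKay, 1998] leaves no duplicates, but needs canonical forms, for which the best bound is quasi-polynomial [Babai, 2019]. Ramon and Nijssen [2009] obtain polynomial delay for every monotone class of graphs, but store the whole output.

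We show that the guarantee for item sets can be recovered. Fix a finite signature and any class of queries closed under generalization, given by a membership test. Our algorithm, GRAFTER, lists the class up to renaming, level by level, with delay and space polynomial in the size of the current query (Theorem 4.3). The polynomials depend on the signature only. There are two ideas:

- many queries have the same graph on their variables of high degree, so one expensive canonical labelling can serve all of them;
- a query for which this labelling does not suffice has very many generalizations from which it can almost be recovered, so such queries are rare *in every database*.

The closest earlier results with both resource bounds are those of Goldberg [1992; 1993]. She lists all unlabelled graphs, and several particular families, by letting many easy graphs pay for a few hard ones. We borrow this principle. Our difficulty is that the class is unknown and may be an exponentially small fraction of all queries. The fact that almost all queries are easy therefore says nothing about it.

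Section 2 recalls the search method and the tools on which we build. Section 3 fixes the notions concerning queries. Section 4 presents and analyses the algorithm. Section 5 gives the results for θ-subsumption, and Section 6 concludes.

## 2 Canonical augmentation

Our search follows the scheme of McKay [1998]. A rule that is invariant under isomorphism selects, in every object other than a root, one orbit of removable parts. Removing a selected part gives the *parent* of the object.

At an object $P$, the search tries one extension from each orbit of $\mathrm{Aut}(P)$. It accepts the resulting candidate if the new part is a selected one. By induction, every isomorphism class is visited at most once. It is visited exactly once if neither it nor any of its ancestors is pruned. A class occurs as a candidate at most once for each of its parts.

The expensive steps are selecting a part and computing automorphisms. We use three known results.

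**Fact 2.1** [Babai and Luks, 1983] *A canonical labelling and generators of the automorphism group of a coloured graph with $O(k)$ vertices and edges can be computed in time $\exp(k^{1/2+o(1)})$ and space polynomial in $k$.*

The published statement concerns time, so we indicate why the space bound holds. Try, one after another, all numberings of the $O(\sqrt k)$ vertices of degree above $\sqrt k$, and replace these vertices by colours on their neighbours. The remaining graph has degree $d\le\sqrt k$.

The algorithm of Babai and Luks handles this graph in time $k^{O(d\log d)}$. It treats one breadth-first layer at a time, by Luks's recursion for a group acting on pairs of edges or vertices. The recursion has polynomial depth. A call stores a few cosets by their generators and loops over the cosets of a subgroup, which a stabilizer chain supplies one at a time.

**Fact 2.2** [Furst *et al.*, 1980] *Orbits and point stabilizers of a permutation group given by generators can be computed in polynomial time, with generating sets of polynomial size.*

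**Fact 2.3** [Capelli and Strozecki, 2023] *Suppose an algorithm uses space $s$, has $N$ outputs, and produces its $i$-th output within $ip$ steps for every $i$. Given $p$ and $N$, the same outputs can be listed with delay $O(p\log N)$ and space $O(s\log N)$.*

This last construction only simulates copies of the given algorithm, so it also applies when that algorithm calls a membership test.

## 3 FARMER and its queries

Fix a finite set $\Sigma$ of predicates. A *query* is a finite set of atoms whose arguments are variables, and its *size* is its number of atoms. A fixed finite set of constants and key variables can be absorbed into the predicates. For example, $buys(K,Y,cardbonus)$ with key $K$ becomes a unary atom in $Y$.

We use the notation of Nijssen and Kok [2001]. We write $Q\succeq Q'$ if $Q\theta\subseteq Q'$ for some substitution $\theta$. Then $Q\sim Q'$ means subsumption in both directions, and $Q\simeq Q'$ means that the queries differ by a renaming of variables. Under the restricted bias of FARMER these two equivalences coincide. In general they do not.

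A class $F$ is *closed under generalization* if

$$Q\succeq Q' \text{ and } Q'\in F\ \Rightarrow\ Q\in F. \tag{1}$$

The frequent queries of any database form such a class, also when arguments are typed. We access $F$ only through a membership test, which counts as one step.

Let $F_k$ be the set of $\simeq$-classes of size $k$ in $F$. Throughout Section 4 one may instead let $F_k$ contain only the connected ones; the proofs cover both readings.

We first discard every predicate whose atom with distinct variables is not in $F$. Let $r$ be the largest remaining arity. If $r\le1$, there are only polynomially many classes of each size, and they can be listed directly. From now on $r\ge2$.

A *slot* is an argument position of a particular atom. The slots are the edges of a bipartite multigraph between atoms and variables. The words *component*, *connected*, *forest* and *bridge* refer to this multigraph. The *degree* of a variable is its number of slots. Two distinct variables are *adjacent* if they occur in a common atom. We write $n(Q)$ for the number of variables.

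A *backbone* is a set of at most $n(Q)$ atoms that connects the variables of each component. One can be chosen greedily. If an atom outside the backbone has two or more slots, none of them is a bridge. Hence

$$Q \text{ has at most } (r+|\Sigma|)\,n(Q) \text{ bridges.} \tag{2}$$

To *split* a variable is to give some of its slots to a new variable. The result has the same size and subsumes the original, so splitting never leaves $F$. A bridge remains a bridge after splitting. To *detach* a slot is to split off just that slot. Detaching a non-bridge preserves the components.

## 4 GRAFTER

We first show how to list one level $F_k$. Constants, including those in $O(\cdot)$, depend only on $\Sigma$. We assume that $k$ exceeds such a constant, since smaller levels can be handled by brute force. Logarithms have base two.

### 4.1 Typical queries

Put

$$f(k)=\left(\frac{k^{r-1}}{\log^r k}\right)^k .$$

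**Lemma 4.1** $|F_k|\ge 2^{-O(k)}f(k)$.

**Proof** Take a predicate $p$ of arity $r$. Give each of its positions a separate set of $m=\lceil k/\log k\rceil$ variables. Any set of the resulting $m^r$ atoms subsumes $p(X_1,\ldots,X_r)$ and so belongs to $F$.

Fix $b\le rm$ atoms that connect all these variables, and add any $k-b$ others. The number of connected queries obtained is

$$\binom{m^r-b}{k-b}\ge (m^r/k)^{k-rm}\ge2^{-O(k)}f(k).$$

Each class occurs at most $(rm)!=2^{O(k)}$ times. □

Call a family of queries of size $k$ *negligible* if it contains at most $2^{-k}|F_k|$ classes. The next two lemmas give ways of showing this without knowing $F$.

**Lemma 4.2** *There is a constant $C\ge1$ such that the queries with more than $n_0=\lfloor Ck/\log k\rfloor$ variables are negligible.*

**Proof** Consider a query with $n$ variables. Choose a minimal set of atoms covering all variables, and let $m$ be its size. Then $n/r\le m\le n$. Each chosen atom has a variable that occurs in no other chosen atom. Replace one such variable in each chosen atom by a blank.

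Number the other variables arbitrarily. Then number the blanked variables in the sorted order of their blanked atoms. The cover is now determined by a multiset of $m$ blanked atoms, taken from $O(n^{r-1})$ possibilities. There are $2^{O(m)}n^{(r-2)m}$ such multisets.

For the remaining atoms there are at most $(|\Sigma|n^r)^{k-m}/(k-m)!$ choices. As $1/(k-m)!\le e^kk^{m-k}$, the product is at most

$$2^{O(k)}(n^r/k)^k\,(k/n)^{2m}\,k^{-m}.$$

Here $(k/n)^{2m}\le(k/m)^{2m}\le e^k$. Writing $n=tk/\log k$, we obtain the bound

$$2^{O(k)}f(k)\,\bigl(t^r2^{-t/r}\bigr)^k .$$

Sum over $m$ and over all $n$ with $t>C$. For large $C$ the claim follows from Lemma 4.1. □

Let $U$ be the set of all atoms over the variables $1,\ldots,n_0$. A query is unusual if a constant fraction of its atoms can be roughly predicted from the rest.

**Lemma 4.3** *For all constants $\delta,a>0$ there is an $\varepsilon>0$ with the following property. Assign to each $Q_0\subseteq U$ at most $2^{ak}$ subsets of $U$, called predictions, each of size at most $\varepsilon n_0^r$. Consider the queries that can be renamed to a disjoint union $Q_0\cup Q_1\subseteq U$, where $|Q_1|\ge\delta k$ and $Q_1$ lies inside a prediction for $Q_0$. These queries are negligible.*

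**Proof** For $|Q_1|=j\ge\delta k$ and $\varepsilon<1$, their number is at most

$$\frac{(|\Sigma|n_0^r)^{k-j}}{(k-j)!}\;2^{ak}\;\frac{(\varepsilon n_0^r)^j}{j!}\ \le\ 2^{O(k)+ak}\,\varepsilon^{\delta k}f(k).$$

Sum over $j$, take $\varepsilon$ small and apply Lemma 4.1. □

For a constant $\tau>0$, let $\mathrm{top}(Q)$ be the total degree of the $\lfloor\tau k/\log k\rfloor$ variables of largest degree, or of all variables if there are fewer. Call $Q$ *lopsided* if $n(Q)>n_0$ or $\mathrm{top}(Q)\ge k/8$.

We fix $\tau$ so that the lopsided queries form a union of two negligible families. The first is that of Lemma 4.2. For the second, number the variables by decreasing degree. At least $k/(8r)$ atoms then contain one of the first $\tau k/\log k$ variables. Only $O(\tau n_0^r)$ atoms of $U$ do so, and Lemma 4.3 applies when $\tau$ is small.

A *threshold* is a power of two $c$ with

$$\frac{\log k}{8C}\le c\le\frac r\tau\log k .$$

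The number of thresholds is bounded by a constant $J$. Put $\eta=1/(3J)$. Given $c$, a variable and its slots are *low* if its degree is at most $c$, and *high* otherwise. Let $b_c(Q)$ count the atoms that contain two distinct high variables, at least one of which has degree at most $2c$.

**Lemma 4.4** *If $n(Q)\le n_0$ and $\mathrm{top}(Q)<k/4$, then $b_c(Q)\ge\eta k$ for some threshold $c$.*

**Proof** Fewer than $\tau k/\log k$ variables have degree above $(r/\tau)\log k$, so these hold fewer than $k/4$ slots. The variables of degree at most $(\log k)/(4C)$ hold at most $k/4$ slots. At most $|\Sigma|(n_0+1)$ atoms have fewer than two distinct variables.

Thus at least $k/3$ atoms have two distinct variables and no variable of either extreme kind. Let $d$ be the least degree in such an atom. The power of two $c$ with $c<d\le2c$ is a threshold, and the atom is counted by $b_c$. Some threshold receives at least $k/(3J)$ atoms. □

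### 4.2 Search

GRAFTER performs one search for each threshold. The *owner* of $Q$ is the least threshold $c$ with $b_c(Q)\ge\eta k$, or the least threshold of all if there is none. A query is output only in the search of its owner.

Fix a threshold $c$. Its search is confined to *admissible* queries: those that are lopsided or have $b_c(Q)\ge\eta k/2$.

#### Selecting a slot

The *skeleton* $H(Q)$ is the simple graph of adjacencies between the high variables of $Q$. By an *orbit* of the skeleton we mean a vertex orbit of $\mathrm{Aut}(H(Q))$. A canonical labelling of the skeleton orders these orbits invariantly, by the least number occurring in each.

For a low variable $z$, let $\lambda(z)$ be the set of orbits that contain a variable adjacent to $z$. For an atom $a$, let $\mu(a)$ be the set of orbits that contain a variable of $a$. A slot of $z$ in $a$ has the *label* $(\lambda(z),\mu(a))$. Labels are ordered lexicographically.

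**Definition 4.1** *A slot is active if it is low and not a bridge. An active slot is marked if no other low slot has the same label. A query is easy if it has a marked slot, and hard otherwise.*

In an easy query we select the marked slot with the least label. Every automorphism of the query fixes this slot.

In a hard query we use a canonical labelling of the whole query. We select the first active slot or, if there is none, the first non-bridge, together with its images under automorphisms.

The parent is obtained by detaching a selected slot. The roots are therefore the forests.

#### Candidate generation algorithm

A call of Expand receives a query $P$, generators of $\mathrm{Aut}(P)$, and the ordered orbits of $H(P)$.

```
Expand(P)
if the owner of P is c then output P
for one pair (u,z) from each Aut(P)-orbit, where u has degree one
        and z is another variable in the same component, do
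    Q := P with u replaced by z;  t := the slot that held u
    if Q has k atoms, is in F and is admissible then
        if z is high in Q and Q has an active slot then
            reject Q
        else if z is low in Q and Q is easy then
            if t is selected then
                Aut(Q) := the stabilizer of u and z in Aut(P)
                Expand(Q)
        else
            apply Fact 2.1 to Q and to H(Q)                (*)
            if t is selected then Expand(Q)
```

If $z$ is low in $Q$, then $H(Q)=H(P)$. The labels of $Q$ can then be computed in polynomial time from the inherited orbits. If moreover $t$ is marked, every automorphism of $Q$ fixes $t$, which justifies the formula for $\mathrm{Aut}(Q)$.

If $z$ is high and $Q$ has an active slot, then $t$ is not selected, so rejection is correct. Line $(*)$ is reached only for hard queries. By Fact 2.2, everything else takes polynomial time per candidate.

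We call Expand once on each forest in $F_k$. Ordered forests have codes of $O(k)$ bits, and canonical codes can be recognized in polynomial time [Aho *et al.*, 1974]. All roots, with their groups and skeleton orbits, can thus be produced in time $2^{O(k)}$ and polynomial space. By Lemma 4.1 this time is at most $|F_k|$.

#### Candidate generation discussion

We first show that pruning loses nothing. Then we show that the skeleton of a typical query stays almost rigid when some vertices are removed. From this we derive that line $(*)$ is seldom reached.

**Theorem 4.1** GRAFTER *outputs exactly one query from each class in $F_k$.*

**Proof** Parents stay in $F_k$. By Section 2 it suffices to show that a query $Q$ and all its ancestors are admissible for the owner $c$ of $Q$.

Suppose first that no threshold has $b_c(Q)\ge\eta k$. By Lemma 4.4, $n(Q)>n_0$ or $\mathrm{top}(Q)\ge k/4$. Each step to a parent adds one variable and lowers top by at most one. So the first $k/8$ ancestors are lopsided, and all later ones have more than $n_0$ variables.

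Now suppose $b_c(Q)\ge\eta k$. As long as active slots exist, one of them is detached, and $b_c$ does not change. A high slot is detached only when no slot is active. From the first such step onwards there are at most $c$ active slots, all belonging to the variable that most recently became low.

An atom ceases to be counted by $b_c$ only if one of its slots changes from high to low. An ancestor with $b_c<\eta k/2$ therefore has more than $\eta k/2$ low slots. All but at most $c$ of them are bridges. By (2) this ancestor has $\Omega(k)$ variables, so it is lopsided. □

**Definition 4.2** *A variable is large if its degree exceeds $\log^2k$. A set $X$ of at most $k^{2/3}$ high variables is scattered if no two members are adjacent and every variable adjacent to two members is large. A high variable is movable if an automorphism of $H(Q)-X$ moves it, for some scattered $X$.*

*An atom with at least two slots is dirty if*

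1. *it contains a repeated variable or a large variable; or*
2. *it shares two distinct variables with another atom; or*
3. *it contains two distinct high variables, at least one of which is movable.*

The empty set is scattered. So a high variable that is not movable is fixed by $\mathrm{Aut}(H(Q))$, and hence by $\mathrm{Aut}(Q)$.

**Lemma 4.5** *For every constant $\delta>0$, the queries with at most $n_0$ variables and at least $\delta k$ dirty atoms are negligible.*

**Proof** Let $Q\subseteq U$ be such a query, and put $H=H(Q)$. List all pairs $(X_i,\sigma_i)$ with $X_i$ scattered and $\sigma_i\in\mathrm{Aut}(H-X_i)$. For a movable $x$, let $i(x)$ be the first index at which $x$ is moved, and put $g(x)=\sigma_{i(x)}(x)$. For other variables put $i(x)=\infty$.

Partition the movable variables into *blocks* according to $i(x)$. The map $g$ is injective on each block. A movable $x$ that is not large has at most one neighbour in $X_{i(x)}$. Call it $h(x)$ if it exists.

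A *hint* consists of the sets of high and of large variables, the blocks, and the maps $g$ and $h$. There are $n_0^{O(n_0)}=2^{O(k)}$ possible hints. Given a hint and a set $Q_0\subseteq U$, call a pair $(x,y)$ *predicted* in the following cases:

- (a) $x=y$, or $x$ is large;
- (b) $x$ and $y$ are adjacent in $Q_0$;
- (c) $y=g(x)$ or $y=h(x)$;
- (d) $g(x)$ has at most $k^{3/4}$ high neighbours in $Q_0$, and either $y$ is one of them, or $y$ lies in the block of $x$ and $g(y)$ is one of them.

The four cases contribute $O(n_0^2/\log k)$, $O(k)$, at most $2n_0$, and at most $2n_0k^{3/4}$ pairs, respectively. The total is $o(n_0^2)$. Our prediction is the set of atoms of $U$ that carry a predicted pair in two different positions. It has size $o(n_0^r)$.

We claim that each dirty atom $a$ is either always in the prediction, or has a *witness* $a'\in Q\setminus\{a\}$ such that $a$ is in the prediction whenever $a'\in Q_0\subseteq Q$. For the first kind of dirty atom use (a), and for the second use (b).

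Otherwise $a$ has no large variable and contains an edge $xy$ of $H$ with $i=i(x)\le i(y)$ and $i$ finite. If $y\in X_i$, then $y=h(x)$ and (c) applies. If not, $g(x)$ and $\sigma_i(y)$ are adjacent, so they lie in some atom $a'$. Note that $\sigma_i(y)$ equals $g(y)$ if $i(y)=i$, and equals $y$ otherwise. Furthermore,

$$\deg_H g(x)\le\deg_H x+|X_i|\le r\log^2k+k^{2/3}\le k^{3/4}.$$

If $a'=a$, then $a$ contains $x$ and $g(x)$, and (c) applies. Otherwise $a'$ is a witness by (d). This proves the claim.

Colour the atoms red or blue independently and uniformly. Let $Q_1$ consist of the red dirty atoms whose witness, if they need one, is blue. For some colouring, $|Q_1|\ge\delta k/4$. The set $Q_0=Q\setminus Q_1$ contains all the required witnesses. Lemma 4.3 completes the proof. □

The next proof is a switching argument, a method familiar from the enumeration of graphs with given degrees [McKay, 1981]. Our switching is the splitting of variables, which is available in every class satisfying (1).

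**Theorem 4.2** *There is a constant $\gamma>0$ such that at most $4\cdot2^{-k^{1/2+\gamma}}|F_k|$ classes in $F_k$ are both hard and admissible.*

**Proof** Put

$$\gamma=\frac{\eta}{48C},\qquad s=\lceil k^{1/2+\gamma}\rceil,\qquad \ell=2\left\lfloor\frac{\eta\log k}{16C}\right\rfloor .$$

Then $s\le k^{2/3}$, $\ell\le c$ and $\ell n_0\le\eta k/8$.

After discarding three negligible families, we may assume that our hard admissible query $Q$ is not lopsided and has fewer than $\eta k/8$ dirty atoms. In particular, $n(Q)\le n_0$ and $b_c(Q)\ge\eta k/2$. Put $H=H(Q)$ and fix a backbone $B$.

*Choosing variables.* At least $\eta k/4$ of the atoms counted by $b_c$ are neither dirty nor in $B$. Assign each to one of its variables of degree in $(c,2c]$. Call such a variable *good* if it receives at least $\ell$ atoms and has at most $\ell/2$ slots in $B$.

Variables that receive fewer than $\ell$ atoms account for at most $\eta k/8$ atoms. At most $2rn_0/\ell$ variables have more than $\ell/2$ slots in $B$, and they receive $O(n_0)$ atoms together. Since no variable receives more than $2c$ atoms, there are at least $k/\log^2k$ good variables.

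For each good $x$, fix $\ell$ assigned atoms $a_1,\ldots,a_\ell$, and in each $a_i$ a high variable $y_i\ne x$. As these atoms are not dirty, $x$ and the $y_i$ are neither large nor movable. Moreover, $x$ occurs once in $a_i$, and $a_i$ is the only atom containing both $x$ and $y_i$.

*Choosing cuts.* Let $I\subseteq\{1,\ldots,\ell\}$ have size $\ell/2$ and contain $1$. The *cut* given by $I$ splits $x$ into two *halves* $x'$ and $x''$. The half $x'$ takes the slots of $x$ in $B$ and in the atoms $a_i$ with $i\in I$. The half $x''$ takes those in the other $a_i$. The remaining slots are distributed in a fixed way so that both halves are low. This is possible because $\ell\le c$ and $x$ has degree at most $2c$.

Forbid $I$ if it or its complement equals $\{i: z\text{ is adjacent to }y_i\}$ for some low variable $z$ of $Q$. At most $\ell r\log^2k$ sets are forbidden. The number of allowed cuts of $x$ is thus at least

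$$\tfrac12\binom{\ell}{\ell/2}-\ell r\log^2k\ \ge\ k^{3\gamma}.$$

Now choose a scattered set $X$ of $s$ good variables, and an allowed cut of each. When $X$ is built one variable at a time, each choice excludes $O(\log^4k)$ others. There are consequently at least

$$\frac1{s!}\left(\frac{k^{1+3\gamma}}{2\log^2k}\right)^s \tag{3}$$

ways to make these choices. Let $Q'$ be the query obtained by performing the cuts.

The backbone still connects the old variables of each component, with $x'$ in place of $x$. Each $x''$ is adjacent to at least two of its $y_i$, and these are not in $X$. So the components are preserved and $Q'$ lies in $F_k$. For the same reason, the slots of the halves in the atoms $a_i$ are not bridges. Finally, $H(Q')=H-X$.

*Recognizing the halves.* We claim that the variables of $Q'$ with a marked slot are exactly the $2s$ halves.

Consider an active slot of $Q'$ at an old low variable. It was active in $Q$. Since $Q$ is hard, another low slot had the same label there. The group $\mathrm{Aut}(H)$ fixes $X$ pointwise. So each of its orbits is either a single member of $X$ or is contained in an orbit of $\mathrm{Aut}(H-X)$. The new label of an old low slot is therefore a function of its old label. The two slots still have equal labels, and neither is marked.

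Next consider a half $x'$. Each $y_i$ forms an orbit of $\mathrm{Aut}(H-X)$ by itself, because it is not movable. A low variable $z$ with $\lambda(z)=\lambda(x')$ must thus be adjacent to $y_i$ precisely for $i\in I$. It cannot be an old low variable, since $I$ is allowed. It cannot be a half of another member of $X$, since $X$ is scattered and the $y_i$ are not large. It cannot be $x''$, which is adjacent to the complementary $y_i$. Hence $z=x'$.

For $i\in I$, only one slot of $x'$ lies in an atom containing $y_i$. That slot is therefore marked. The same argument applies to $x''$, which proves the claim.

*Counting.* Equip $Q'$ with the matching that pairs each $x'$ with $x''$. Merging the pairs gives back $Q$, so different classes $Q$ yield non-isomorphic matched queries.

Different choices for the same $Q$ do so as well. Indeed, an isomorphism between two results induces an automorphism of $Q$. This fixes every good $x$ and all its $y_i$, so the two results have the same $X$ and the same sets $I$.

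By the claim, $Q'$ determines which $2s$ variables are matched. There are thus at most $(2s)^s|F_k|$ matched queries up to isomorphism. Dividing by (3), the number of classes $Q$ under consideration is at most

$$\left(\frac{4s^2\log^2k}{k^{1+3\gamma}}\right)^s|F_k|\ \le\ 2^{-s}|F_k| .$$

Adding the three negligible families gives the stated bound. □

**Corollary 4.1** GRAFTER *lists $F_k$ in time $k^{O(1)}|F_k|$ and space $k^{O(1)}$.*

**Proof** There are at most $J$ searches. Each visits at most $|F_k|$ queries and tries $O(k^2)$ candidates at each. In one search, a hard admissible class reaches line $(*)$ at most $rk$ times, at a cost of $\exp(k^{1/2+o(1)})$ each time. By Theorem 4.2 these costs sum to $O(|F_k|)$. The recursion has depth at most $rk$, and each call uses polynomial space. □

### 4.3 Delay

So far we have bounded only the average time per query. The pauses caused by hard queries can be removed without storing any output.

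**Theorem 4.3** *For every finite signature $\Sigma$ there are a polynomial $p$ and a deterministic algorithm with the following property. Given a membership test for any class $F$ closed under generalization, the algorithm lists exactly one query from each $\simeq$-class of $F$, in order of size. While it lists the queries of size $k$, its delay and space are at most $p(k)$, and it tests only queries of size at most $k+1$. The same holds for the connected queries of $F$.*

**Proof** Suppose the run of Corollary 4.1 on level $k$ has $T$ steps and $N=|F_k|$ outputs. Let $N(t)$ be the number of outputs in the first $t$ steps. Choose $t_0$ to minimize $N(t)-tN/T$.

Start the run from its configuration at time $t_0$. When it ends, restart it and continue up to time $t_0$. By the choice of $t_0$, the first $t$ steps of this rotated run produce at least $tN/T$ outputs, for every $t$. This is the argument of the cycle lemma [Dvoretzky and Motzkin, 1947]. Since $T/N$ and $\log N$ are polynomial in $k$, Fact 2.3 turns the rotated run into one with polynomial delay and space.

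The numbers $T$, $N$ and $t_0$, and the configuration at time $t_0$, can be found by three silent runs. They occupy polynomial space. We perform the silent runs for level $k+1$ while level $k$ is being output.

Every query in $F_{k+1}$ arises by adding an atom to one in $F_k$. This also holds for connected queries, as some atom can be deleted without disconnecting the others. Hence $|F_{k+1}|\le k^{O(1)}|F_k|$, and polynomially many silent steps per output suffice. □

The proof never uses the order of the arguments in an atom. It applies equally to simple graphs without isolated vertices, with edges as atoms. For example, the triangle-free graphs can be listed up to isomorphism, by number of edges, with polynomial delay and space. Here the membership test itself takes polynomial time.

## 5 Results for θ-subsumption

WARMR also identifies queries that subsume each other without being renamings. In this section queries need not be connected.

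#### A lower bound

Theorem 4.3 fails for $\sim$, even with unlimited memory.

**Theorem 5.1** *Let $\Sigma$ consist of one binary predicate. No deterministic algorithm, given $k$ and a membership test for a class $F$ closed under generalization, lists the $\sim$-classes of $F$ that have a member of size at most $k$ in time polynomial in $k$ and their number.*

**Proof** View queries as directed graphs. Let $D$ be the directed path on the levels $0,1,2,3$. The queries of size at most $k$ that subsume $D$ fall into $O(k)$ classes. This is known [Hell and Nešetřil, 2004], and we recall the reason.

If no component meets all four levels, the query is equivalent to a directed path with at most two arcs. Otherwise take a shortest oriented path from level 0 to level 3. Its middle part $z_0,\ldots,z_j$ alternates between levels 1 and 2. Measure distance within these two levels, starting from the level-1 vertices that have an incoming arc. Send a vertex at distance $i\le j$ to $z_i$, and the other vertices of these levels to $z_{j-1}$ or $z_j$. Send levels 0 and 3 to the ends of the path. This maps the whole query into the path, so $j$ determines its class.

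Let $k$ be even. Let $E$ consist of the queries all of whose subqueries of size at most $k$ subsume $D$. This class is closed under generalization.

Consider the oriented paths with $k$ arcs that run from level 0 to level 4 and otherwise stay on levels 1 to 3. There are $2^{(k-4)/2}$ of them. Such a path $W$ does not subsume $D$, but each proper subpath does. Let $E_W$ consist of $E$ and all generalizations of $W$.

Suppose $Q\in E_W\setminus E$. Then $Q$ has a subquery $Y$ of size at most $k$ that subsumes $W$ but not $D$. The map from $Y$ to $W$ must reach all $k$ arcs, so it is bijective on arcs. It is also injective on variables, since otherwise $Y$ would be a disjoint union of proper subpaths. Hence $Y\simeq W$ and $Q\sim W$. The same argument shows that different paths $W$ are inequivalent.

Each membership test therefore distinguishes $E$ from at most one $E_W$. On $E$ the algorithm must stop after polynomially many steps. For large $k$ it then behaves identically on some $E_W$, and misses the class of $W$. □

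#### Removing the test

The number of $\sim$-classes is thus too small to pay for the search. The number of $\simeq$-classes, on the other hand, suffices to pay for all subsumption tests.

**Theorem 5.2** *Fix $\Sigma$. Given $k$ and a membership test for a class $F$ closed under generalization, the queries of size at most $k$ in $F$ can be partitioned into $\sim$-classes in time and space $k^{O(1)}\sum_{j\le k}|F_j|$.*

**Proof** We first build a table by the method of Ramon and Nijssen [2009]. It holds one representative $P$ of each $\simeq$-class, with generators of $\mathrm{Aut}(P)$. For each extension of $P$ by one atom within $F$, it holds a renaming to the representative of that extension. A query of a size already tabulated can be looked up in polynomial time, by inserting its atoms one at a time and composing the renamings.

To tabulate a query $Q$ of the next size, look up $Q\setminus\{a\}$ for every atom $a$. Record the representative and the orbit of the image of $a$, numbering fresh variables in order of appearance. This record determines $(Q,a)$ up to renaming, and equal records yield an explicit renaming. The least record therefore identifies the class of $Q$. The renamings between atoms with the least record, together with the stabilizer of one such atom, generate $\mathrm{Aut}(Q)$. Fact 2.2 makes all of this polynomial.

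Now form a directed graph on the representatives. Draw an arc from $Q$ to every tabulated query obtained by adding one atom or by identifying two variables. A path from $Q$ to $Q'$ implies $Q\succeq Q'$.

Conversely, suppose $Q\theta\subseteq Q'$. Carry out $\theta$ one identification at a time, and then add the missing atoms. Each intermediate query has size at most $k$ and subsumes $Q'$. By (1) it is in the table, so there is a path.

The $\sim$-classes are thus the strongly connected components of this graph. They can be found in linear time [Tarjan, 1972]. □

## 6 Conclusions and further work

For a fixed signature, repeated atoms force neither duplicates up to renaming nor a table of previous queries on a mining algorithm. Given a frequency test, polynomial delay and polynomial space can be achieved together for every database. The reason is that variables can always be split, which makes the queries that need an expensive canonical form rare.

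The result is asymptotic and its constants are large, so we claim no practical speed-up. It gives no polynomial-time canonical form for a single query, and it does not lower the cost of counting support.

Two extensions remain open. Under input/output modes, splitting a variable may require a second copy of the atom that introduces it, which changes the size of the query. Under object identity [Nijssen and Kok, 2003], frequent queries remain frequent when atoms are deleted, but not necessarily when variables are split. Our proof covers neither case. Extending Theorem 4.3 to all classes closed under deletion of atoms would settle the second.
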